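# On the Worst-Case Rate of Maximum Likelihood Estimation of Probabilistic Principal Component Analysis with Several Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Datta and Chakrabarty showed that maximum likelihood estimation in probabilistic principal component analysis (PPCA) is consistent in a quotient of the parameter space. They left the rate and the limit law open, and they expected their approach to carry over to other models. We determine how strong such a theory can be when the coordinates are split into $k$ known groups, each with its own noise variance.

Consistency holds for every $k$, but the rate deteriorates sharply. With $q$ factors, write the worst rate over identifiable, full-rank parameters as $n^{-1/(2\alpha^*)}$. Ordinary PPCA has $\alpha^*=1$. We prove that $\alpha^*=\Theta(q^k)$ for every fixed $k\ge2$, and that $3^{\lfloor (q-1)/5\rfloor}\le\alpha^*\le(2q+1)^q$ for factor analysis. The lower bounds come from explicit examples, in which the data can follow an ordinary PPCA distribution. At these examples we find the limit law of the maximum likelihood error and show that no estimator has a better local minimax rate.

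## 1 Introduction

Probabilistic principal component analysis (Tipping and Bishop, 1999) gives a likelihood to the most common method of dimension reduction. An observation in $\mathbb R^p$ is modelled as $X=WZ+\varepsilon$, where $W$ is a $p\times q$ loading matrix, $Z\sim\mathcal N(0,I_q)$ is latent and $\varepsilon\sim\mathcal N(0,\sigma^2I_p)$ is noise. The data determine $W$ only up to an orthogonal transformation. Datta and Chakrabarty (2023) handle this by collapsing to a point the set $C$ of all parameters that give the true distribution. In the resulting quotient metric they prove consistency of every estimator whose likelihood is at least a fixed fraction of the likelihood of the truth.

Their paper suggests two ways forward: to add a rate and an asymptotic distribution, and to move to other models. We show that these two aims pull against each other, even in the nearest extension of PPCA. In that extension, known groups of coordinates, such as the readings of different instruments, have separate noise variances. One group gives PPCA, and $p$ groups give factor analysis.

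A small case shows the effect. Take

$$
W_0^T=\begin{pmatrix}1&1&0&0&0\\0&0&2&1&1\\0&0&0&1&1\end{pmatrix},\qquad\text{with groups }\{1,3,4\}\text{ and }\{2,5\}.\tag{1.1}
$$

The loadings have full rank, and the parameter is globally identifiable up to rotation. Nevertheless, the error of the maximum likelihood estimator (MLE) has exact order $n^{-1/6}$.

*This paper makes two contributions.* First, for each fixed number $k\ge2$ of noise levels, we determine the worst exponent up to a constant factor: the rate is $n^{-1/\Theta(q^k)}$. Thus one extra scalar parameter turns $n^{-1/2}$ into $n^{-1/\Theta(q^2)}$. Second, we show that in factor analysis the exponent can be exponential in the number of factors. The examples need no vanishing factor, no overestimated rank and no noise variance on the boundary. When the exponent is odd, the goodness-of-fit statistic even has its usual chi-squared limit.

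*The paper proceeds as follows.* Section 2 reviews earlier work, Section 3 poses the problem, and Section 4 collects the algebra we need. Section 5 states the results and Section 6 proves them, using lemmas stated in Section 7. Sections 8 and 9 discuss limitations and conclude. The appendix verifies (1.1) and proves the lemmas.

## 2 Background and Previous Work

Consistency in a quotient space goes back to Wald (1949) and Redner (1981). For factor analysis, Anderson and Rubin (1956) obtained asymptotic normality under a nonsingularity condition, and Gill (1976) studied consistency. Drton, McCormack and Windisch (2026) introduced *partitioned noise PPCA* as a family containing both PPCA and factor analysis, and computed learning coefficients for it. Drton et al. (2025) did the same for factor analysis at generic points of each submodel, and classified the singularities of the one-factor model. Learning coefficients govern the marginal likelihood, whereas our subject is the estimation error at the worst identifiable point. Cox (2024) treats weak identification with one or two factors.

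It is well known that singular Fisher information can produce rates $n^{-1/(2m)}$. Rotnitzky et al. (2000) give a general theory when the information matrix has a one-dimensional kernel. Our Proposition 5.4 is a version of that theory for the quotient metric, proved by the tangent cone method of Chernoff (1954), and we use it only as a tool. Slow rates also occur in mixture models (Heinrich and Kahn, 2018). For matrix-variate CP-factor models, Ye and Yau (2026) show that a Łojasiewicz exponent is finite at each identifiable point. The question here is how large $m$ can be. We know of no earlier identifiable, full-rank parameter in our models with a rate slower than $n^{-1/4}$.

The algebraic ingredients have several precedents. Chains of equations $z_{j+1}=z_j^N$ are the classical source of large Łojasiewicz exponents (see Kollár, 1999), and Sturm (2000) uses repeated squaring for linear matrix inequalities. Closest to our constructions, Tunçel, Vavasis and Xu (2022) encode polynomial systems as positive semidefinite plus diagonal decompositions, using Schur complements to move diagonal unknowns off the diagonal. They study the complexity of exact feasibility. We must instead control orders of vanishing and global identifiability, with either a fixed number of unknowns or a rank linear in the length of the chain.

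Chen, Sun and Zhang (2025) prove error bounds for general rank-constrained affine sets, with exponents depending on the dimensions of the problem. Our upper bound is independent of $p$ and rests on an inequality of Gwoździewicz (1999).

## 3 Problem Statement

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $d$ is the associated distance. The space of real symmetric $p\times p$ matrices is $\mathbb S^p$. Fix $1\le q<p$ and a partition of the $p$ coordinates into $k$ nonempty groups. Let $P_j$ be the coordinate projection onto group $j$, and put $D(x)=\sum_jx_jP_j$ for $x\in\mathbb R^k$. In limits as $n\to\infty$ or $\theta\to C$, implied constants may depend on the model and the true parameter.

**The model.** For $\theta=(W,\psi)$, put $\Sigma(\theta)=WW^T+D(\psi)$. The parameter space is

$$
\Theta=\{(W,\psi)\in\mathbb R^{p\times q}\times[0,\infty)^k:\ \Sigma(\theta)\succ0\}.
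$$

We observe independent vectors $X_1,\dots,X_n\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Sigma(\theta_0)$ and $\theta_0=(W_0,\psi_0)$. Write $S_n=n^{-1}\sum_iX_iX_i^T$, and let $\mathcal L_n$ be the likelihood.

Zero noise variances are admitted so that an MLE exists almost surely for $n\ge p$ (Lemma 7.4). We fix a measurable choice $\hat\theta_n$. A *Wald sequence* is a sequence of measurable functions $\theta_n$ of the data with $\mathcal L_n(\theta_n)\ge\gamma\mathcal L_n(\theta_0)$ for some $\gamma>0$ and all $n\ge p$. This is the class treated by Datta and Chakrabarty, and it contains $\hat\theta_n$.

Let $C(\theta)=\{\theta'\in\Theta:\Sigma(\theta')=\Sigma(\theta)\}$ and $C=C(\theta_0)$. Their metric on $\Theta/C$ is

$$
\bar d([\theta],[\theta'])=\min\{d(\theta,\theta'),\ d(\theta,C)+d(\theta',C)\}.
$$

The error of an estimate $\theta$ is therefore $\bar d([\theta],[\theta_0])=d(\theta,C)$.

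Throughout we write $M_0=W_0W_0^T$, $x=\psi_0-\psi$ and $\Delta=\Sigma(\theta)-\Sigma_0$, so that

$$
WW^T=M_0+D(x)+\Delta.\tag{3.1}
$$

A bound on $\operatorname{tr}\Sigma(\theta)$ bounds $\theta$. By compactness, $\Delta\to0$ if and only if $d(\theta,C)\to0$.

**Definition 3.1.** The parameter $\theta_0$ is *identifiable* if $W_0$ has rank $q$, all entries of $\psi_0$ are positive, and $C=\{(W_0R,\psi_0):R^TR=I_q\}$. Its *exponent* $\alpha(\theta_0)$ is the infimum of all $a\ge1$ such that every Wald sequence satisfies $d(\theta_n,C)=O_P(n^{-1/(2a)})$.

Let $\alpha^*(k,q)$ be the supremum of $\alpha(\theta_0)$ over all $p$, all partitions into $k$ groups and all identifiable $\theta_0$ with $q$ factors. Define $\alpha^*_{\rm FA}(q)$ in the same way for partitions into singletons. Our goal is to determine how these quantities grow.

## 4 A primer on ideals of minors

Let $\mathcal O$ be the ring of germs of real analytic functions at $0\in\mathbb R^k$. A *unit* is a germ that does not vanish at $0$. A *coordinate system* consists of $k$ germs that vanish at $0$ and have linearly independent linear parts.

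**Definition 4.1.** An ideal of $\mathcal O$ has *order $m$* if it equals $(w_1,\dots,w_{k-1},t^m)$ for some coordinate system $(t,w_1,\dots,w_{k-1})$.

**Lemma 4.2.** *Suppose $(t,f_1,\dots,f_{k-1})$ is a coordinate system. If $f_k$ vanishes to order exactly $m$ in $t$ along the curve $f_1=\dots=f_{k-1}=0$, then $(f_1,\dots,f_k)$ has order $m$.*

*Proof.* Expand $f_k$ in these coordinates. Modulo $f_1,\dots,f_{k-1}$, it is a unit times $t^m$. ∎

For a matrix $Y$ over $\mathcal O$, let $\mathcal J_r(Y)$ be the ideal generated by its $r\times r$ minors. By the Cauchy–Binet formula, this ideal is unchanged when $Y$ is multiplied on either side by an invertible matrix over $\mathcal O$. By Laplace expansion, $\mathcal J_{r+s}(Y\oplus I_s)=\mathcal J_r(Y)$. The ideal relevant to us is

$$
\mathcal I(M_0)=\mathcal J_{q+1}\big(M_0+D(x)\big).
$$

Its zeros near $0$ are the changes in the noise variances that the loadings can absorb exactly. We say that $\theta_0$ has *order $m$* if $\mathcal I(M_0)$ does.

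For the upper bound we use the following published inequality.

**Theorem 4.3** (Gwoździewicz, 1999). *If a real polynomial $f$ in $r$ variables has an isolated real zero at the origin, then for some $c_0>0$ we have $|f(x)|\ge c_0\|x\|^{(\deg f-1)^r+1}$ near the origin.*

## 5 Theoretical Results

The main results are two constructions and an upper bound.

**Theorem 5.1** ($k$ noise levels). *Let $b,k,N,q$ be integers with $2\le b\le k$, $N\ge3$ and $q\ge kbN$. There are a partition of $p=q+k$ coordinates into $k$ groups and a matrix $W_0\in\mathbb R^{p\times q}$ such that, for all sufficiently small $\psi_0\in(0,\infty)^k$, the parameter $(W_0,\psi_0)$ is identifiable and has order*

$$
m=N^{\,k+1-\lceil k/b\rceil}.
$$

*In particular, $b=k$ gives $m=N^k$.*

**Theorem 5.2** (Factor analysis). *Let $q\ge6$ and $p\ge2q$, and let every group be a singleton. There is $W_0\in\mathbb R^{p\times q}$ such that, for all sufficiently small $\psi_0\in(0,\infty)^p$, the parameter $(W_0,\psi_0)$ is identifiable and has order $m=3^{\lfloor(q-1)/5\rfloor}$.*

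In both theorems the entries of $\psi_0$ may be equal. The data then follow ordinary PPCA, with a signal-to-noise ratio as high as we like.

**Theorem 5.3** (Upper bound). *At every $\theta_0\in\Theta$, each Wald sequence satisfies $d(\theta_n,C)\to0$ almost surely. If $\theta_0$ is identifiable, then*

$$
\alpha(\theta_0)\le\tfrac12\big((2q+1)^{\min(k,q)}+1\big).
$$

*If in addition every group has more than $q$ coordinates, then $\alpha(\theta_0)=1$.*

The next statement gives the statistical meaning of the order.

**Proposition 5.4.** *Let $\theta_0$ be identifiable of order $m\ge2$, and let $\zeta\sim\mathcal N(0,1)$.*

*(i) Every Wald sequence satisfies $d(\theta_n,C)=O_P(n^{-1/(2m)})$.*

*(ii) For some $\kappa>0$, the MLE satisfies*

$$
n^{1/(2m)}\,d(\hat\theta_n,C)\ \xrightarrow{\ \rm law\ }\ \begin{cases}\kappa|\zeta|^{1/m}&\text{if }m\text{ is odd},\\ \kappa\max(\zeta,0)^{1/m}&\text{if }m\text{ is even}.\end{cases}
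$$

*In particular, $\alpha(\theta_0)=m$.*

*(iii) There are $\epsilon>0$ and parameters $\theta_n'$ with $\Sigma(\theta'_n)-\Sigma_0=O(n^{-1/2})$ such that every sequence of estimators $\tilde\theta_n$ satisfies*

$$
\liminf_{n\to\infty}\ \max_{\theta\in\{\theta_0,\theta_n'\}}\mathbb P_\theta\Big(d\big(\tilde\theta_n,C(\theta)\big)\ge\epsilon\, n^{-1/(2m)}\Big)\ge\frac14.
$$

*(iv) If $m$ is odd, the likelihood ratio statistic against an unrestricted covariance matrix has a chi-squared limit with the usual $\binom{p-q+1}2-k$ degrees of freedom.*

Together these results answer the question of Section 3.

**Corollary 5.5** (Worst-case exponents). *We have $\alpha^*(1,q)=1$. For $k\ge2$ and $q\ge3k^2$,*

$$
\lfloor q/k^2\rfloor^k\le\alpha^*(k,q)\le(2q+1)^k.
$$

*Hence $\alpha^*(k,q)=\Theta(q^k)$ for each fixed $k\ge2$. For fixed $\delta\in(0,1)$ and $q\to\infty$, we have $\log\alpha^*(k,q)=\Theta(k\log q)$ uniformly over $2\le k\le q^{1-\delta}$. For $q\ge6$,*

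$$
3^{\lfloor(q-1)/5\rfloor}\le\alpha^*_{\rm FA}(q)\le(2q+1)^q.
$$

## 6 Proof of theoretical results

Both constructions use Lemma 7.2. It says that we may choose any $H\in\mathbb S^p$ and any $U\in\mathbb R^{p\times(p-q)}$ of full column rank with no zero row. If the entries of

$$
F_{H,U}(y)=U^TD(y)\big(I+HD(y)\big)^{-1}U\tag{6.1}
$$

generate an ideal of order $m$, then we obtain an identifiable parameter of order $m$ for all small $\psi_0$. It therefore suffices to design $H$ and $U$.

### Proof of Theorem 5.1

*Step 1: the available equations.* An *atom of size $s$* is a function

$$
\frac{az}{1+\mu z},\qquad z=\sum_{j\in J}y_j,
$$

where $a>0$, $\mu\in\mathbb R$ and $J\subset\{1,\dots,k\}$ has $s\ge1$ elements.

To realize it, take $s$ coordinates, one in each group $j\in J$. Set $H=\mu\mathbf 1\mathbf 1^T$ and $U=\sqrt a\,\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Since $(I+HD(y))\mathbf 1=(1+\mu z)\mathbf 1$, expression (6.1) equals the atom.

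Now let $f_1,\dots,f_k$ be nonempty sums of atoms, of total size $p$, in which every variable occurs. Give each atom its own coordinates and let $H$ be block diagonal. Let column $j$ of $U$ carry the vectors $\sqrt a\,\mathbf 1$ of the atoms of $f_j$, with zeros elsewhere. Then $U$ has rank $k$ and no zero row, and

$$
F_{H,U}=\operatorname{diag}(f_1,\dots,f_k).
$$

We need such sums of total size $q+k$ that generate an ideal of order $m$. The difficulty is that each $f_j$ is strictly increasing near $0$ in every variable it involves, so $y_2-y_1^N$ is not available.

*Step 2: two functions with high contact.* For $\nu\in\{0,1\}$, put

$$
\varphi_\nu(z)=\sum_{\substack{0\le i<N\\ i\equiv\nu\ (\mathrm{mod}\ 2)}}\binom{N-1}{i}\frac z{1+iz}.
$$

The functions $\varphi_0$ and $\varphi_1$ have $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ terms respectively, and both have positive derivative at $0$. The partial fraction identity

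$$
\sum_{i=0}^{N-1}\binom{N-1}i\frac{(-1)^i}{w+i}=\frac{(N-1)!}{w(w+1)\cdots(w+N-1)},
$$

evaluated at $w=1/z$, gives

$$
\varphi_0(z)-\varphi_1(z)=\frac{(N-1)!\,z^N}{\prod_{i=1}^{N-1}(1+iz)}.\tag{6.2}
$$

The function $-\varphi_0(-z)$ is also a sum of atoms, with $\mu=-i$.

*Step 3: the chain.* Cut $\{1,\dots,k\}$ into $\lceil k/b\rceil$ consecutive runs of length $b$, the last possibly shorter. Let $z_j$ be the sum of the $y_i$ over those $i\le j$ that lie in the run of $j$. Then $(z_1,\dots,z_k)$ is a coordinate system. For $1\le j<k$, define

$$
(g_j,N_j)=\begin{cases}\big(\varphi_1(z_j)-\varphi_0(-y_{j+1}),\ N\big)&\text{if $j$ and $j+1$ lie in the same run},\\ \big(z_j+y_{j+1},\ 1\big)&\text{otherwise}.\end{cases}
$$

In the first case $y_{j+1}=z_{j+1}-z_j$, so

$$
g_j=\big[\varphi_0(z_j)-\varphi_0(z_j-z_{j+1})\big]-\big[\varphi_0(z_j)-\varphi_1(z_j)\big].
$$

In the second case $y_{j+1}=z_{j+1}$. By (6.2), in both cases

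$$
g_j=u_jz_{j+1}+v_jz_j^{N_j},\qquad\text{with units }u_j,v_j\text{ and }u_j(0)>0.\tag{6.3}
$$

Our equations are

$$
f_j=g_j\quad(j\le k-2),\qquad f_{k-1}=g_{k-1}+\varphi_1(z_k),\qquad f_k=g_{k-1}+\varphi_0(z_k).
$$

Each is a sum of atoms. Since $\varphi_1'(0)>0$, the function $f_{k-1}$ still has the form (6.3). The linear parts of $z_1,f_1,\dots,f_{k-1}$ are therefore triangular with nonzero diagonal, so these functions form a coordinate system.

Put $t=z_1$. Along the curve $f_1=\dots=f_{k-1}=0$, each $z_{j+1}$ is a unit times $z_j^{N_j}$. On the same curve, $f_k=f_k-f_{k-1}$ is a unit times $z_k^N$, by (6.2). Thus $f_k$ vanishes there to order exactly

$$
N\prod_{j<k}N_j=N^{\,k+1-\lceil k/b\rceil},
$$

and Lemma 4.2 gives the required order.

*Step 4: the size.* In the first case of its definition, $g_j$ has size at most $(b-1)\lfloor N/2\rfloor+\lceil N/2\rceil\le bN/2$. In the second it has size $b+1\le bN/2$. The equations contain $k$ functions $g_j$, counting $g_{k-1}$ twice. The terms $\varphi_0(z_k)$ and $\varphi_1(z_k)$ together add at most $bN$. The total size is thus at most

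$$
kbN/2+bN\le kbN\le q.
$$

The function $g_1$ contains an atom of size one. Splitting such an atom into two halves raises the total size by one and changes no equation. We repeat this until the total is $q+k$, and apply Lemma 7.2. ∎

### Proof of Theorem 5.2

Each variable may now occupy only one coordinate, so we use the off-diagonal entries of (6.1) to link the variables. Put $\ell=\lfloor(q-1)/5\rfloor\ge1$. We build $\ell$ stages, each of which cubes its input.

*Step 1: the matrices.* Index the $2\ell+2$ columns of $U$ by $0,1,\dots,\ell+1$ and $1^*,\dots,\ell^*$, with unit row vectors $e_j$ and $e_{i^*}$. Each row of $U$ corresponds to one variable, as follows. Here $1\le i\le\ell$ and $0\le j\le\ell+1$.

| Variable | Row of $U$ |
|---|---|
| $t$ | $e_0+e_1$ |
| $u_i$ | $e_{i-1}+e_i+e_{i^*}$ |
| $v_i$ | $e_{i-1}+e_{i+1}+e_{i^*}$ |
| $g_i$ | $e_{i-1}+e_{i+1}$ |
| $r_i$ | $e_i-e_{i^*}$ |
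| $h_i$ | $e_{i^*}$ |
| $s_i$ | $e_{i+1}+e_{i^*}$ |
| $\eta_j$ | $e_j$ |

There are $7\ell+3$ rows. Those of the $h_i$ and $\eta_j$ form an identity matrix, so $U$ has full column rank. The number of factors is $(7\ell+3)-(2\ell+2)=5\ell+1$.

Let the symmetric matrix $H$ have entry $-1$ at the pairs $\{r_i,h_i\}$ and $\{h_i,s_i\}$, and zeros elsewhere. Then $D(y)(I+HD(y))^{-1}$ agrees with $D(y)$ except in the $3\times3$ blocks indexed by $(r_i,h_i,s_i)$.

Each such block is $\operatorname{diag}(r_i,h_i,s_i)+O_2$, where $O_2$ denotes analytic functions of $(r_i,h_i,s_i)$ with no constant or linear term. Inverting the tridiagonal matrix shows that its $(r_i,s_i)$ entry is

$$
\omega_i=\frac{r_ih_is_i}{1-r_ih_i-h_is_i}.
$$

*Step 2: the equations.* Set $u_{\ell+1}=0$. Up to symmetry, the nonzero entries of $F_{H,U}$ are the following.

| Position | Entry | Variable it determines |
|---|---|---|
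| $(0,1)$ | $t+u_1$ | $u_1$ |
| $(i-1,i^*)$ | $u_i+v_i$ | $v_i$ |
| $(i-1,i+1)$ | $v_i+g_i$ | $g_i$ |
| $(i,i^*)$ | $u_i-r_i+O_2$ | $r_i$ |
| $(i+1,i^*)$ | $v_i+s_i+O_2$ | $s_i$ |
| $(i^*,i^*)$ | $u_i+v_i+r_i+s_i+h_i+O_2$ | $h_i$ |
| $(i,i+1)$ | $u_{i+1}+\omega_i$ | $u_{i+1}$, if $i<\ell$ |
| $(j,j)$ | $\eta_j+$ terms free of all $\eta$'s | $\eta_j$ |

Set aside the entry $\omega_\ell$ at position $(\ell,\ell+1)$. Order the others stage by stage, with the entries $(j,j)$ last. Their linear parts are triangular with respect to the last column of the table. Together with $t$, they therefore form a coordinate system.

On the curve where they all vanish, $u_1=-t$ and $v_i=-u_i$. The three equations for $r_i,s_i,h_i$ then give

$$
(r_i,h_i,s_i)=(u_i,-2u_i,u_i)+O(u_i^2).
$$

Hence $\omega_i=-2u_i^3+O(u_i^4)$. Since $u_{i+1}=-\omega_i$ for $i<\ell$, the remaining entry $\omega_\ell$ vanishes to order exactly $3^\ell$ in $t$. By Lemma 4.2, the ideal has order $3^\ell$.

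*Step 3: the dimensions.* We use two operations, extending $H$ by zeros in each.

- Add a column $\bullet$ and a row $e_\bullet$ with variable $\eta$. This adds one coordinate and no factor. The only new entry is $\eta$.
- Add a column $\bullet$ and rows $e_\bullet$ and $e_\bullet+e_0$, with variables $\eta$ and $\eta'$. This adds two coordinates and one factor. The new entries are $\eta'$ and $\eta+\eta'$, and $\eta'$ is added at position $(0,0)$.

Both operations simply adjoin the new variables to the ideal, so both preserve its order. Applying the second $q-5\ell-1$ times gives $q$ factors and $2q+1-3\ell\le p$ coordinates. The first then brings the number of coordinates to $p$, and Lemma 7.2 finishes the proof. ∎

### Proof of Theorem 5.3

Consistency is part of Lemma 7.4. Let $\theta_0$ be identifiable. By Lemmas 7.3 and 7.4, we have $\alpha(\theta_0)\le a$ for any $a\ge1$ such that

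$$
\|x\|=O(\|\Delta\|^{1/a})\qquad\text{as }\theta\to C.\tag{6.4}
$$

If group $j$ has more than $q$ coordinates, then $\psi_j$ is the smallest eigenvalue of the corresponding diagonal block of $\Sigma(\theta)$. Weyl's inequality gives $|x_j|\le\|\Delta\|$, which proves the last assertion.

In general, choose a set $J$ of $q$ coordinates such that the $J\times J$ block of $M_0$ is invertible. For small $E\in\mathbb S^p$, let $\Gamma(E)$ be the Schur complement of the $J\times J$ block in $M_0+E$. The map $\Gamma$ is smooth, and it vanishes exactly when $M_0+E$ has rank $q$. By (3.1),

$$
\Gamma(D(x))=O(\|\Delta\|).
$$

Write $x=(x',x'')$, where $x'\in\mathbb R^r$ lists the groups that meet $J$. Thus $r\le\min(k,q)$. The variables $x''$ enter $\Gamma(D(x))$ only as additive terms on the diagonal.

For each group $j$ disjoint from $J$, choose a coordinate $i$ in it and put $\rho_j(x')=-\Gamma_{ii}(D(x',0))$. Then $\rho(0)=0$ and $x_j-\rho_j(x')=\Gamma_{ii}(D(x))$, so

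$$
x''=\rho(x')+O(\|\Delta\|).\tag{6.5}
$$

Let $\beta(x')$ be the determinant of the $J\times J$ block of $M_0+D(x)$, and define

$$
f(x')=\big\|\beta(x')\,\Gamma\big(D(x',\rho(x'))\big)\big\|^2.
$$

The entries of $\beta(x')\Gamma(D(x',0))$ are, up to sign, minors of size $q+1$ of $M_0+D(x',0)$. Each entry of the matrix in the definition of $f$ is one of these or a difference of two. Hence $f$ is a polynomial of degree at most $2q+2$. By (6.5) and the bound on $\Gamma(D(x))$, we have $f(x')=O(\|\Delta\|^2)$.

Suppose $x'$ is small and $f(x')=0$. Then $M_0+D(x',\rho(x'))$ has rank $q$. Being close to $M_0$, it has $q$ positive eigenvalues, so it equals $WW^T$ for some $W\in\mathbb R^{p\times q}$. Identifiability forces $x'=0$.

The origin is thus an isolated zero of $f$, and Theorem 4.3 gives

$$
\|x'\|^{(2q+1)^r+1}=O(\|\Delta\|^2).
$$

Together with (6.5), this proves (6.4) with $a=((2q+1)^r+1)/2$. ∎

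### Proof of Proposition 5.4

Use the coordinates $(t,w)$ and the objects $\mathcal V,\tau,T$ of Lemma 7.5. We have $x=t\xi+O(t^2+\|w\|)$ for a fixed vector $\xi\ne0$. Since $m\ge2$, Lemmas 7.3 and 7.5(a) give

$$
d(\theta,C)=|\xi|_0\,|\tau(\Delta)|^{1/m}+o(\|\Delta\|^{1/m}),\tag{6.6}
$$

uniformly in $\theta$ as $\Delta\to0$. Part (i) follows from Lemma 7.4.

*Parts (ii) and (iv).* Equip $\mathbb S^p$ with the Fisher inner product

$$
\langle h,h'\rangle_*=\tfrac12\operatorname{tr}(\Sigma_0^{-1}h\Sigma_0^{-1}h'),
$$

and let $\Pi$ be the projection onto the closed convex cone $T$. Put

$$
G_n=\sqrt n(S_n-\Sigma_0),\qquad h_n=\sqrt n\big(\Sigma(\hat\theta_n)-\Sigma_0\big).
$$

By the central limit theorem, $G_n$ converges in law to a standard Gaussian vector $G$ for this inner product. By Lemma 7.4, $h_n=O_P(1)$.

The MLE minimizes the divergence $K(S_n,\cdot)$ of (7.1) over the model. Taylor expansion gives

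$$
K(S,\Sigma)=\big(\tfrac12+o(1)\big)\|S-\Sigma\|_*^2\qquad\text{as }S,\Sigma\to\Sigma_0.\tag{6.7}
$$

By Lemma 7.5(b), the model contains a covariance matrix of the form $\Sigma_0+(\Pi G_n+o_P(1))/\sqrt n$. Comparing the MLE with it yields

$$
\|G_n-h_n\|_*^2\le\|G_n-\Pi G_n\|_*^2+o_P(1).
$$

On the other hand, $h_n=\Pi h_n+o_P(1)$ by Lemma 7.5(a), and the convexity of $T$ gives

$$
\|G_n-\Pi h_n\|_*^2\ge\|G_n-\Pi G_n\|_*^2+\|\Pi G_n-\Pi h_n\|_*^2.
$$

Therefore $h_n=\Pi G_n+o_P(1)$.

On $\mathcal V$, write $\tau=\sigma\langle v,\cdot\rangle_*$ with $\sigma>0$ and a unit vector $v\in\mathcal V$. Put $\zeta=\langle v,G\rangle_*$. Then $\tau(\Pi G)$ equals $\sigma\zeta$ for odd $m$ and $\sigma\max(\zeta,0)$ for even $m$. Now (6.6) gives (ii), with $\kappa=|\xi|_0\sigma^{1/m}$.

For odd $m$, the map $\Pi$ is the orthogonal projection onto $\mathcal V$. The likelihood ratio statistic is

$$
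2nK\big(S_n,\Sigma(\hat\theta_n)\big)=\|G_n-\Pi G_n\|_*^2+o_P(1).
$$

Its limit is chi-squared with $\operatorname{codim}\mathcal V$ degrees of freedom, which proves (iv).

*Part (iii).* We use Le Cam's two-point method. Fix $h\in T$ with $\tau(h)>0$ and $\|h\|_*=1$. Lemma 7.5(b) provides $\theta_n'$ with

$$
\Sigma(\theta'_n)=\Sigma_0+(h+o(1))/\sqrt n.
$$

Formula (6.6) applies to every point of $C(\theta_n')$. So for some $\epsilon>0$ and all large $n$, the sets $C$ and $C(\theta_n')$ are at distance at least $2\epsilon n^{-1/(2m)}$. No estimate is at distance less than $\epsilon n^{-1/(2m)}$ from both.

By (6.7), the Kullback–Leibler divergence between the two laws of the sample tends to $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2+o(1)$. The two error probabilities therefore sum to at least $1/2-o(1)$. ∎

### Proof of Corollary 5.5

The upper bounds and the case $k=1$ follow from Theorem 5.3. By Proposition 5.4, an identifiable parameter of order $m\ge2$ has exponent $m$.

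The first lower bound is Theorem 5.1 with $b=k$ and $N=\lfloor q/k^2\rfloor$. Taking instead $b=2$ and $N=\lfloor q/(2k)\rfloor$ gives

$$
\alpha^*(k,q)\ge\lfloor q/(2k)\rfloor^{k/2}\qquad(q\ge6k),
$$

which yields the logarithmic statement. The last lower bound is Theorem 5.2. ∎

## 7 Auxiliary Lemmas

The following lemmas are proved in the appendix. Put $c=p-q$. The first lemma turns the rank constraint into a system of equations.

**Lemma 7.1.** *Let $A\in\mathbb S^p$ be positive definite and let $U\in\mathbb R^{p\times c}$ have rank $c$. Put*

$$
M_0=A-AU(U^TAU)^{-1}U^TA,\qquad\Phi(E)=U^TE(I+A^{-1}E)^{-1}U.
$$

*(a) The matrix $M_0$ is positive semidefinite of rank $q$, and $M_0U=0$. Every positive semidefinite matrix of rank $q$ arises in this way.*

*(b) For small $E\in\mathbb S^p$, the matrix $\Phi(E)$ is symmetric. It vanishes if and only if $M_0+E=WW^T$ for some $W\in\mathbb R^{p\times q}$.*

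*(c) The entries of $\Phi(D(x))$ generate $\mathcal I(M_0)$.*

The second lemma shows that positive semidefiniteness and global identifiability can both be arranged without adding factors.

**Lemma 7.2.** *Let $H\in\mathbb S^p$, and let $U\in\mathbb R^{p\times c}$ have rank $c$ and no zero row. Suppose the entries of (6.1) generate an ideal of order $m$. Then there is $W_0\in\mathbb R^{p\times q}$ such that $(W_0,\psi_0)$ is identifiable of order $m$ for all sufficiently small $\psi_0\in(0,\infty)^k$.*

The next two lemmas describe the quotient distance and the likelihood.

**Lemma 7.3.** *If $\theta_0$ is identifiable, there is a norm $|\cdot|_0$ on $\mathbb R^k$ such that $d(\theta,C)=|x|_0+O(\|x\|^2+\|\Delta\|)$ as $\theta\to C$.*

For positive definite $S$ and $\Sigma$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S^{1/2}\Sigma^{-1}S^{1/2}$. The Kullback–Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,\Sigma)$ is

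$$
K(S,\Sigma)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).\tag{7.1}
$$

**Lemma 7.4.** *For every $\theta_0\in\Theta$, an MLE exists almost surely when $n\ge p$. Every Wald sequence satisfies $d(\theta_n,C)\to0$ almost surely and $\Sigma(\theta_n)-\Sigma_0=O_P(n^{-1/2})$.*

The last lemma identifies the tangent cone of the model.

**Lemma 7.5.** *Let $\theta_0$ be identifiable of order $m$, with coordinates $(t,w)$ as in Definition 4.1. There are a subspace $\mathcal V\subset\mathbb S^p$ of codimension $\binom{c+1}2-k$ and a linear functional $\tau$ on $\mathbb S^p$, not identically zero on $\mathcal V$, with the following properties. Put $T=\mathcal V$ for odd $m$, and $T=\mathcal V\cap\{\tau\ge0\}$ for even $m$.*

*(a) As $\theta\to C$,*

$$
w=O(\|\Delta\|),\qquad t^m=\tau(\Delta)+o(\|\Delta\|),\qquad d(\Delta,T)=o(\|\Delta\|).
$$

*(b) As $h\to0$ in $T$, there are $\theta_h\in\Theta$ with $\Sigma(\theta_h)=\Sigma_0+h+o(\|h\|)$.*

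## 8 Limitations and Broader Impact

Our bounds match for fixed $k$, but their ratio grows like $k^{O(k)}$. For factor analysis we show only that $\log\alpha^*_{\rm FA}(q)$ lies between constant multiples of $q$ and $q\log q$. We do not know the correct order, and we give no explicit upper bound at non-identifiable parameters.

The examples are specially tuned and say nothing about typical parameters. By Theorem 5.3, they require some group with at most $q$ coordinates. All statistical limits are taken with $p$ and $q$ fixed.

For practice, the results show that identifiability and a good fit do not together justify the usual standard errors for loadings or noise variances.

## 9 Conclusion

The quotient consistency theorem of Datta and Chakrabarty extends from PPCA to every partition of the noise variances. No polynomial rate that is independent of the number of factors can accompany that extension, even with two noise levels. With a fixed number $k\ge2$ of noise levels, the worst rate over identifiable parameters is $n^{-1/\Theta(q^k)}$, and in factor analysis it is no faster than $n^{-1/2^{\Omega(q)}}$. At the examples constructed here, maximum likelihood attains the local minimax lower bound, so a different estimator cannot avoid the loss.

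## References

- T. W. Anderson and H. Rubin (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.
- R. Chen, D. Sun and L. Zhang (2025). On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709.
- H. Chernoff (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.
- G. F. Cox (2024). Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329.
- A. Datta and S. Chakrabarty (2023). On the consistency of maximum likelihood estimation of probabilistic principal component analysis. *NeurIPS*. arXiv:2311.05046.
- M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant and D. Windisch (2025). Singular learning theory for factor analysis. arXiv:2511.15419.
- M. Drton, A. McCormack and D. Windisch (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.
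- R. D. Gill (1976). Consistency of maximum likelihood estimators of the factor analysis model, when the observations are not multivariate normally distributed. Mathematisch Centrum report SW 48/76.
- J. Gwoździewicz (1999). The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* 74, 364–375.
- P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.
- J. Kollár (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 213–221.
- R. Redner (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* 9, 225–228.
- A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.
- J. F. Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248.
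- M. E. Tipping and C. M. Bishop (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61, 611–622.
- L. Tunçel, S. A. Vavasis and J. Xu (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.
- A. Wald (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.
- H. Ye and C. Y. Yau (2026). Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

## Appendix

### A.1 Example: five coordinates and two noise levels give the rate $n^{-1/6}$

For (1.1), put $u=1+x_1$ and $v=1+x_2$. Then

$$
M_0+D(x)=\begin{pmatrix}u&1\\1&v\end{pmatrix}\oplus\begin{pmatrix}u+3&2&2\\2&u+1&2\\2&2&v+1\end{pmatrix}.
$$

The first block always has rank at least one. The second always has rank at least two, since two of its $2\times2$ minors are $2(u+1)$ and $2(1-u)$. The determinants of the blocks are

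$$
f_1=uv-1,\qquad f_2=(u+3)(uv-1)+(u-1)(u+v-2).
$$

On the curve $f_1=0$ we have $f_2=(u-1)^3/u$. The total rank is therefore at most three only at $x=0$, so the parameter is identifiable for every positive $\psi_0$.

Near $x=0$, elimination reduces each block to an identity matrix together with its determinant. Hence $\mathcal I(M_0)=(f_1,f_2)$, which has order $3$ by Lemma 4.2 with $t=x_1$. Proposition 5.4 now shows that $n^{1/6}d(\hat\theta_n,C)$ converges in law to $\kappa|\zeta|^{1/3}$.

### A.2 Proofs of auxiliary lemmas

**Proof of Lemma 7.1.** The matrix $A^{-1/2}M_0A^{-1/2}$ is the orthogonal projection onto the orthogonal complement of the columns of $A^{1/2}U$. This gives the first sentence of (a). Conversely, given $M_0$, take an orthonormal basis of its kernel as the columns of $U$, and put $A=M_0+UU^T$.

For small $E$, consider

$$
\begin{pmatrix}A+E&AU\\U^TA&U^TAU\end{pmatrix}.
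$$

Block elimination from the lower right reduces this matrix to $(M_0+E)\oplus I_c$. Elimination from the upper left reduces it to $I_p\oplus\Phi(E)$, because

$$
A-A(A+E)^{-1}A=E(I+A^{-1}E)^{-1}.
$$

This identity also shows that $\Phi(E)$ is symmetric. Comparing the two reductions gives

$$
\operatorname{rank}(M_0+E)=q+\operatorname{rank}\Phi(E).
$$

Since $M_0+E$ has at least $q$ positive eigenvalues, (b) follows. Both eliminations are invertible and analytic in $E$, so comparing the ideals of minors of size $p+1$ gives (c). ∎

**Proof of Lemma 7.2.** Choose $\lambda$ with $H+\lambda I\succ0$, and put $A=(H+\lambda I)^{-1}$. Define $M_0=W_0W_0^T$ by Lemma 7.1. Under the local change of coordinates $y_j=x_j/(1+\lambda x_j)$,

$$
I+A^{-1}D(x)=\big(I+HD(y)\big)\big(I+\lambda D(x)\big).
$$

Since $D(x)(I+\lambda D(x))^{-1}=D(y)$, we get $\Phi(D(x))=F_{H,U}(y)$. Thus $\mathcal I(M_0)$ has order $m$. In particular, there is a neighbourhood $\Omega$ of $0$ in which $M_0+D(x)$ has rank at most $q$ only at $x=0$. Neither $W_0$ nor $\Omega$ depends on $\psi_0$.

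Let $\psi_0\in(0,\epsilon]^k$ and $(W,\psi)\in C$. Since $\psi\ge0$, we have $x_j\le\epsilon$ for all $j$. Since $M_0+D(x)=WW^T$ and $M_0U=0$, we also have

$$
\sum_jx_j\|P_jU\|^2=\|W^TU\|^2\ge0.
$$

Each $\|P_jU\|$ is positive, so $x_j\ge-\epsilon\|U\|^2/\|P_jU\|^2$. For small $\epsilon$, these bounds place $x$ in $\Omega$.

Hence $x=0$ and $WW^T=W_0W_0^T$, which means that $W=W_0R$ with $R$ orthogonal. ∎

**Proof of Lemma 7.3.** By identifiability,

$$
d(\theta,C)^2=\|x\|^2+\min_{R^TR=I}\|W-W_0R\|^2.
$$

Multiply $W$ by an orthogonal matrix so that the minimum is attained at $R=I$, and put $V=W-W_0$. The first-order condition says that $W_0^TV$ is symmetric. On the linear space of such $V$, the map $\Lambda V=W_0V^T+VW_0^T$ satisfies

$$
\|\Lambda V\|^2=2\|W_0V^T\|^2+2\|W_0^TV\|^2.
$$

It is therefore injective, and has a linear left inverse $\Lambda^-$.

Put $E=D(x)+\Delta$. By (3.1), $E=\Lambda V+VV^T$. Since $V\to0$, it follows that $V=O(\|E\|)$, and then that $V=\Lambda^-E+O(\|E\|^2)$. The lemma holds with

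$$
|x|_0^2=\|x\|^2+\|\Lambda^-D(x)\|^2.\qquad∎
$$

**Proof of Lemma 7.4.** For $n\ge p$, the matrix $S_n$ is almost surely positive definite. Up to a term free of $\theta$, we have $\log\mathcal L_n(\theta)=-nK(S_n,\Sigma(\theta))$.

By (7.1), the sublevel sets of $K(S_n,\cdot)$ are compact subsets of the positive definite cone. Their preimages in $\Theta$ are closed in the ambient Euclidean space and bounded, so an MLE exists.

A Wald sequence satisfies

$$
K\big(S_n,\Sigma(\theta_n)\big)\le K(S_n,\Sigma_0)+n^{-1}\log(1/\gamma).
$$

The right side tends to zero almost surely by the strong law, and it is $O_P(1/n)$ by the central limit theorem. The function $\lambda-1-\log\lambda$ is comparable to $(\lambda-1)^2$ near $1$ and is bounded away from zero elsewhere. So $S_n^{1/2}\Sigma(\theta_n)^{-1}S_n^{1/2}-I$ tends to zero almost surely and is $O_P(n^{-1/2})$.

The same two conclusions follow for $\Sigma(\theta_n)-\Sigma_0$. As noted after (3.1), the first implies $d(\theta_n,C)\to0$ almost surely. ∎

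**Proof of Lemma 7.5.** Represent $M_0$ as in Lemma 7.1. Put $F(x)=\Phi(D(x))\in\mathbb S^c$ and $g(x)=(w_1,\dots,w_{k-1},t^m)$. The entries of $F$ and $g$ generate the same ideal. Hence there are analytic families of linear maps $B(x):\mathbb R^k\to\mathbb S^c$ and $B'(x):\mathbb S^c\to\mathbb R^k$ with

$$
F(x)=B(x)g(x),\qquad g(x)=B'(x)F(x).
$$

Let $Q=\mathbb R^k$ for odd $m$, and $Q=\{v:v_k\ge0\}$ for even $m$. The map $g$ takes values in $Q$. Every small $v\in Q$ equals $g(x_v)$ for some $x_v$, with $x_v\to0$ as $v\to0$.

Thus $v=B'(x_v)B(x_v)v$. Letting $v\to0$ along rays shows that $B'(0)B(0)$ is the identity on $Q$, and hence on $\mathbb R^k$. In particular, $B(0)$ is injective.

The derivative of $\Phi$ at $0$ is the surjection $\pi:\mathbb S^p\to\mathbb S^c$ given by $\pi h=U^ThU$. Define

$$
\mathcal V=\pi^{-1}\big(B(0)\mathbb R^k\big),\qquad\tau(h)=-\big(B'(0)\pi h\big)_k.
$$

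Then $\mathcal V$ has the stated codimension, $\tau$ does not vanish identically on $\mathcal V$, and $T=\pi^{-1}(-B(0)Q)$. Since $\Phi$ is continuously differentiable,

$$
\Phi(D(x)+h)=B(x)g(x)+\pi h+o(\|h\|)\qquad\text{as }(x,h)\to0.\tag{A.1}
$$

(a) Take $h=\Delta$. The left side of (A.1) vanishes by (3.1) and Lemma 7.1(b). Since $B(0)$ is injective, $g(x)=O(\|\Delta\|)$, and then

$$
B(0)g(x)+\pi\Delta=o(\|\Delta\|).
$$

Applying $B'(0)$ gives $t^m=\tau(\Delta)+o(\|\Delta\|)$. If $\pi^-$ is a linear right inverse of $\pi$, then the point $\Delta-\pi^-\big(B(0)g(x)+\pi\Delta\big)$ lies in $T$. Hence $d(\Delta,T)=o(\|\Delta\|)$.

(b) For small $h\in T$, write $\pi h=-B(0)v$ with $v\in Q$ and $v=O(\|h\|)$. By (A.1),

$$
\Phi(D(x_v)+h)=\big(B(x_v)-B(0)\big)v+o(\|h\|)=o(\|h\|).
$$

Since $\Phi$ is a submersion at $0$, the distance from a small $E$ to $\Phi^{-1}(0)$ is $O(\|\Phi(E)\|)$. So there is a symmetric $e=o(\|h\|)$ with $\Phi(D(x_v)+h+e)=0$.

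By Lemma 7.1(b), $M_0+D(x_v)+h+e=WW^T$ for some $W\in\mathbb R^{p\times q}$. For small $h$, the parameter $\theta_h=(W,\psi_0-x_v)$ lies in $\Theta$, and $\Sigma(\theta_h)=\Sigma_0+h+e$. ∎
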